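# Using cost allocations to discontinue items in inventory models with exemptable ordering costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In EOQ models where the supplier waives the ordering cost of large orders, the Shapley value has been suggested as a better guide than marginal costs for choosing which items to discontinue. We ask how good a guide it is. We measure a vector of item costs by the largest profit that can be lost by following it, over all item margins, and compare it with the best vector for the same problem.

Consider a firm with $n$ items that makes a share $s$ of the purchases of its ordering group. The worst-case ratio is $n+O(1)$ for marginal costs, $\frac12\ln\min\{n,1/(1-s)\}+O(1)$ for the Shapley value, and exactly $2$ for the hd-proportional rule. If $s\le 1/2$ and the group uses the exemption whichever items the firm keeps, the Shapley value lies in the core and its ratio is at most $\frac23+\frac1{3(1-s)^2}$, which tends to one as $s\to0$. Finally, we characterise the aggregate data that guarantee a Shapley value in the core both before and after any discontinuation. The results are illustrated with data from a published case study.

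## 1 Introduction

A distributor whose supplier ships large orders for free cannot judge its items one by one. An expensive item that is cheap to store helps the others to reach the exemption, so discontinuing it may raise the inventory cost. A manager who reviews the catalogue nevertheless wants one cost figure per item, to set against the item's margin.

Fiestras-Janeiro et al. (2024) introduced these situations as *EOQ problems with exemptable ordering costs*. They shared the cost among cooperating firms with the hd-proportional rule, a relative of the rule of Meca et al. (2004). They then divided each firm's bill among its items with the Shapley value (Shapley, 1953), and called the combination the Shapley-proportional rule. For a single firm, they suggested that the Shapley value may lead to better discontinuation decisions than marginal costs, and gave a nine-item example in which it does. We ask how much can be lost by following either figure, compared with the best possible one. Below we review the work closest to this question.

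Shubik (1962) proposed the Shapley value for assigning joint costs in a decentralised firm. Charnes et al. (1988) studied least squares and Chebyshev approximations of a game by additive games, the Shapley value being a weighted least squares solution; see also Kultti and Salonen (2005). Moulin and Shenker (2001) and Roughgarden and Sundararajan (2009) bounded the welfare lost by Shapley cost shares for submodular costs, in mechanisms that recompute the shares after each departure.

In data selection, Wang et al. (2024) showed that the Shapley value can be uninformative in general, but selects optimally for increasing transformations of an additive game. Chi et al. (2026) gave a curvature bound for monotone submodular games, which is the same for the Shapley value and for marginal contributions. As for stability, the Shapley value belongs to the core of concave cost games (Shapley, 1971) and of average concave ones (Sprumont, 1990; Iñarra and Usategui, 1993).

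The games studied here depend on two additive magnitudes and need not be monotone, concave or average concave, so these guarantees do not cover them. To our knowledge, no bound on the quality of discontinuation decisions was available for them, and the Shapley-proportional rule was known to be stable only against groups of whole firms.

The paper is organised as follows. In Section 2 we define the loss of a vector of item costs. In Section 3 we determine, up to additive constants, the worst-case ratio to the optimal loss for each of the three methods. In Section 4 we give a much better guarantee for firms with at most half of the purchases of a group that is always exempt. In Section 5 we characterise when the Shapley-proportional rule is guaranteed to be stable for items. Section 6 concludes, and an appendix contains the longest proof.

## 2 A basic discontinuation problem

We take the point of view of one firm, which orders either alone or jointly with some partners. A *problem* is given by the following parameters:

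- $N$ is the set of the firm's items, with $n=|N|\ge2$.
- $H_i=h_id_i>0$ is the unit holding cost of item $i$ times its demand.
- $C_i=c_id_i>0$ is the unit acquisition cost of item $i$ times its demand.
- $H_0$ and $C_0$ are the corresponding totals of the partners. Both are zero if the firm orders alone, and both are positive otherwise.
- $a>0$ is the ordering cost, which is waived for orders of price at least $B>0$.

We write $x(S)=\sum_{i\in S}x_i$ and $\|x\|=\sum_i|x_i|$. In the model of Fiestras-Janeiro et al. (2024), if the firm keeps the items in $S\ne\emptyset$, it pays per unit of time

$$v(S)=H(S)\min\left\{\frac{B}{2(C_0+C(S))},\sqrt{\frac{2a}{H_0+H(S)}}\right\},$$

and $v(\emptyset)=0$. We call $S$ *exempt* if the first term attains the minimum.

Let $\bar H=H_0+H(N)$ and $\bar C=C_0+C(N)$. We divide all the $H$'s by $\bar H$ and all the $C$'s by $\bar C$, and measure costs in units of $B\bar H/(2\bar C)$. Then

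$$v(S)=H(S)\tau(S),\qquad \tau(S)=\min\left\{\frac1{C_0+C(S)},\frac{\kappa}{\sqrt{H_0+H(S)}}\right\},\tag{1}$$

where $\kappa=(2\bar C/B)\sqrt{2a/\bar H}$. Now $s=C(N)=1-C_0$ is the firm's share of the purchases, and $\eta=H(N)=1-H_0$ is its share of the holding costs. The function $\tau$ is decreasing, and we put $\tau_N=\tau(N)=\min\{1,\kappa\}$.

In examples we describe an item by the pair $(H_i,C_i)$ and allow zero entries, with $1/0=\infty$ and with $v(S)=0$ when $H(S)=0$. The game remains continuous in the data. Strict inequalities and lower bounds on suprema therefore carry over to positive data with the same totals.

An *assessment* is any vector $x\in\mathbb R^N$. We compare three of them:

- the marginal costs $m_i=v(N)-v(N\setminus i)$;
- the hd-proportional allocation $\varphi^{hd}_i=H_i\tau_N$;
- the Shapley value $SH=SH(N,v)$, which is what the Shapley-proportional rule assigns to the firm's items.

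For the last one we use the following standard description (see Owen, 1972). Give the items independent uniform arrival times $t_i\in[0,1]$, let $S_t$ be the set that has arrived by time $t$, and let $P_i=S_{t_i}$. Then $SH_i(z)=E[z(P_i)-z(P_i\setminus i)]$ for every game $z$.

Suppose that the items have margins $p\in\mathbb R^N$ before inventory costs, and that the firm must keep one of the sets in a non-empty family $\mathcal A$. A manager who follows $x$ keeps a set $T\in\mathcal A$ maximising $p(T)-x(T)$, whereas the true profit is $p(T)-v(T)$. If $\mathcal A=2^N$, this means keeping the items whose margins cover their assessments. In the nine-item example mentioned above, $p=0$ and $\mathcal A$ requires dropping one item of each type.

**Definition 1.** The *excess* of $T\subseteq N$ is $e_x(T)=v(T)-x(T)$. The *loss* of $x$ and the *optimal loss* are

$$L(x)=\max_{T\subseteq N}e_x(T)-\min_{T\subseteq N}e_x(T),\qquad L^*=\min_{x\in\mathbb R^N}L(x).$$

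**Proposition 2.** *The supremum, over all $p$ and $\mathcal A$, of the profit forgone by following $x$ is $L(x)$.*

**Proof.** If the manager keeps $T$ and the best set is $T'$, then $p(T')-p(T)\le x(T')-x(T)$. The forgone profit is therefore at most $e_x(T)-e_x(T')\le L(x)$.

Conversely, let $T$ maximise $e_x$ and take $\mathcal A=2^N$. Put $p_i=x_i+\varepsilon$ on $T$ and $p_i=x_i-\varepsilon$ elsewhere. The manager keeps $T$ and forgoes at least $L(x)-n\varepsilon$. $\Box$

The maximum and the minimum of $T\mapsto x(T)$ differ by $\|x\|$. It follows that $L^*$ is attained and that

$$L(y)\le L(x)+\|y-x\|\qquad\text{for all }x,y.\tag{2}$$

Put $D(T)=v(T)+v(N\setminus T)-v(N)$. For every $x$ we have $D(T)=e_x(T)+e_x(N\setminus T)-e_x(N)-e_x(\emptyset)$, so

$$D(T)\le2L^*.\tag{3}$$

Recall that $x\in core(N,v)$ if $e_x(N)=0$ and all excesses are non-negative. In our context, this means that discontinuing a set of items never saves more than the sum of their assessments.

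**Proposition 3.** *If $x\in core(N,v)$, then $L(x)\le\min\{2L^*,L(m)\}$.*

**Proof.** We have $L(x)=\max_Te_x(T)$ and $e_x(T)\le e_x(T)+e_x(N\setminus T)=D(T)\le2L^*$. Moreover, $e_x(N\setminus i)\ge0$ gives $x_i\ge m_i$. Hence $e_x(T)\le e_m(T)-e_m(\emptyset)\le L(m)$. $\Box$

We denote the excess of $\varphi^{hd}$ by $w$, so that

$$w(S)=H(S)\theta(S),\qquad\text{where }\theta(S)=\tau(S)-\tau_N\ge0.$$

Thus $\varphi^{hd}$ is in the core. Its loss $W=\max_Sw(S)$ is positive and satisfies $L^*\le W\le2L^*$.

**Example 4.** Take the game in Example 5 of Fiestras-Janeiro et al. (2024), read as one firm with three items and in its original units.

| $S$ | $\{1\}$ | $\{2\}$ | $\{3\}$ | $\{1,2\}$ | $\{1,3\}$ | $\{2,3\}$ | $N$ |
|---|---|---|---|---|---|---|---|
| $v(S)$ | 13.462 | 8.750 | 84.853 | 9.854 | 43.182 | 21.090 | 19.484 |

Here $L(m)=75.22$, $L(\varphi^{hd})=74.23$ and $L(SH)=47.55$. The optimal loss is $38.43$, attained at $x=(-3.242,-25.334,46.424)$. It cannot be smaller, because

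$$2e_x(\{3\})+e_x(\{1,2\})-e_x(\{1,3\})-e_x(\{2,3\})-e_x(\emptyset)=115.288$$

for every $x$, and the left-hand side is at most $3L(x)$.

## 3 A problem with many items

Example 4 favours the Shapley value. We now compare the three methods over all problems with given $n$ and $s$, with no restriction on $a$, $B$ or the holding costs. Throughout, let

$$K=\min\{n,\,1/(1-s)\},$$

so that $K=n$ for a firm that orders alone.

**Theorem 5.** *Fix $n\ge2$ and $s\in(0,1]$, and take suprema over all problems with $n$ items and purchase share $s$. Then:*

*(a) $\sup L(\varphi^{hd})/L^*=2$.*

*(b) $n-1\le\sup L(m)/L^*\le n+1$.*

*(c) $\frac12\ln K-3\le\sup L(SH)/L^*\le\frac12\ln K+c$, where $c$ is an absolute constant.*

*(d) $\sup L(SH)/L(m)\ge\frac14\ln K-2$.*

The upper bound in (c) needs several lemmas and is proved in the Appendix. That proof gives $c=3000$, a value we have not tried to reduce. It also gives $L(SH)\le(6+4\ln n)L^*$, which is more useful for catalogues of realistic size.

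**Proof of the other statements.** (a) The upper bound is Proposition 3. Take $\kappa>1$ and items $(\eta,0)$ and $(0,s)$, all other items being $(0,0)$. Then $w(T)=W>0$ if $1\in T$ and $2\notin T$, and $w(T)=0$ otherwise. Adding $W/2$ to $\varphi^{hd}_1$ and subtracting it from $\varphi^{hd}_2$ gives loss $W/2$.

(b) If $L(x)=L^*$, then $|m_i-x_i|=|e_x(N)-e_x(N\setminus i)|\le L^*$, and (2) gives the upper bound.

For the lower bound, let item 1 be $(\eta,0)$ and let the others be $(0,s/(n-1))$. Take $\kappa>1$ so close to one that $\tau(T)=\kappa$ whenever $1\in T\ne N$. Then $w$ equals $W=\eta(\kappa-1)$ on these sets and vanishes elsewhere. Hence

$$L(m)\ge e_m(N)=\sum_iw(N\setminus i)=(n-1)W\ge(n-1)L^*.$$

(c) and (d). Split $N$ into sets $Y$ and $Z$ of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$. Let $C_i=s/n$ for all $i$, with $H_i=\eta/|Y|$ on $Y$ and $H_i=0$ on $Z$. For $\kappa\ge n$ every non-empty set is exempt. Up to a positive factor, which does not affect the ratios,

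$$v(S)=\frac{|S\cap Y|}{\rho+|S|},\qquad\rho=\frac{n(1-s)}s.$$

Since $0\le v\le1$, we have $L^*\le L(0)\le1$. Also $|m_i|\le1/n$ for every $i$, so $L(m)\le2$ by (2).

An item of $Z$ with $k$ predecessors has on average $k|Y|/(n-1)$ of them in $Y$. Since $|Y||Z|\ge n(n-1)/4$,

$$-SH(Z)=\frac{|Y||Z|}{n(n-1)}\sum_{k=1}^{n-1}\frac{k}{(\rho+k)(\rho+k+1)}\ge\frac14\left(\ln\frac{\rho+n}{\rho+2}-1\right).$$

To bound the sum we wrote its terms as $\frac1{\rho+k+1}-\frac{\rho}{(\rho+k)(\rho+k+1)}$; the second parts telescope to at most one.

Now $(\rho+2)/(\rho+n)=1-s+2s/n\le3/K$. Moreover, $e_{SH}(Z)=-SH(Z)$ and $e_{SH}(Y)=v(Y)-v(N)+SH(Z)\le1+SH(Z)$. Therefore

$$L(SH)\ge-2SH(Z)-1\ge\tfrac12(\ln K-\ln3-1)-1\ge\tfrac12\ln K-3,$$

and both lower bounds follow. $\Box$

In the worst case, then, the Shapley value is much safer than marginal costs: its ratio is at most logarithmic in $n$, while theirs is linear even for a very small firm. It is not better in every problem, since by (d) it can lose to marginal costs by an unbounded factor. For a firm that orders alone and has a large enough catalogue, the best guarantee of the three belongs to the hd-proportional rule.

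## 4 A problem with minority firms

We say that a problem is *always exempt* if every non-empty $S\subseteq N$ is exempt. By (1), this holds whenever $s\le1-1/\kappa$. For such problems, the Shapley value improves on the factor 2 of Theorem 5(a) when the firm makes less than half of the purchases. Put

$$\gamma=\frac13+\frac1{6(1-s)^2}.$$

This number increases from $1/2$ to $1$ as $s$ goes from $0$ to $1/2$.

In an always exempt problem, $v=\sum_jH_jv_j$, where $v_j(S)=1/(C_0+C(S))$ if $j\in S$ and $v_j(S)=0$ otherwise. For $U\subseteq N$ and $j\notin U$, define

$$g(U)=\frac{C(U)}{1-C(U)},\qquad\beta_j(U)=-\sum_{i\in U}SH_i(v_j).$$

**Lemma 6.** *If $s<1$, then $(1-\gamma)g(U)\le\beta_j(U)\le\gamma\sum_{i\in U}g(\{i\})\le\gamma g(U)$.*

**Proof.** Fix $i\in U$ and put $b=s-C_i-C_j$. Let $X_t$ be the sum of $C_k$ over the items $k\ne i,j$ that have not arrived by time $t$. Then $X_t\in[0,b]$ and $EX_t=(1-t)b$. Item $j$ has arrived by time $t$ with probability $t$, so

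$$\beta_j(\{i\})=\int_0^1t\,E\psi(X_t)\,dt,\qquad\psi(z)=\frac{C_i}{(1-z)(1-C_i-z)}.$$

The function $\psi$ is convex on $[0,b]$, whence $E\psi(X_t)\le t\psi(0)+(1-t)\psi(b)$. Since $\psi(0)=g(\{i\})$ and $\psi(b)\le g(\{i\})/(1-s)^2$,

$$\beta_j(\{i\})\le\tfrac13\psi(0)+\tfrac16\psi(b)\le\gamma g(\{i\}).$$

Summing over $i$ and using $g(\{i\})\le C_i/(1-C(U))$ gives the upper bounds.

For the lower bound, put $u=C(U)$. We have $\psi(z)\ge C_i(1+C_i+2z)$ and $b\ge u-C_i$, so

$$\beta_j(\{i\})\ge C_i\left(\tfrac12+\tfrac{C_i}2+\tfrac b3\right)\ge C_i\left(\tfrac12+\tfrac u3\right).$$

Thus $\beta_j(U)\ge g(U)(\frac12-\frac u6-\frac{u^2}3)$. Finally, $u\le s$, and $(1-s)^{-2}\ge1+2s+3s^2$ gives $1-\gamma\le\frac12-\frac s3-\frac{s^2}2$. $\Box$

**Theorem 7.** *If the problem is always exempt and $s\le1/2$, then $SH\in core(N,v)$ and*

$$L(SH)\le\gamma\min\{2L^*,\,L(m)\}.$$

**Proof.** Take $T\subseteq N$ and let $U=N\setminus T$. For $j\in T$ we have $v_j(T)=1+g(U)$, and the Shapley value of $v_j$ gives $T$ a total of $1+\beta_j(U)$. For $j\in U$ we have $v_j(T)=0$, and it gives $T$ a total of $-\beta_j(T)$. Hence

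$$e_{SH}(T)=\sum_{j\in T}H_j\big(g(U)-\beta_j(U)\big)+\sum_{j\in U}H_j\beta_j(T).$$

As $\gamma\le1$, Lemma 6 shows that every term is non-negative, so $SH$ is in the core. It also shows that $e_{SH}(T)\le\gamma R$, where

$$R=H(T)g(U)+H(U)\sum_{i\in T}g(\{i\}).$$

By (3), $R\le H(T)g(U)+H(U)g(T)=D(T)\le2L^*$. Since $m_i=H_i-H(N\setminus i)g(\{i\})$, we also have

$$R\le H(T)g(U)+\sum_{i\in T}H(N\setminus i)g(\{i\})=e_m(T)\le L(m).\qquad\Box$$

As $s\to0$ in always exempt problems, the Shapley value therefore becomes optimal, uniformly over all assortments. The bound on its loss relative to marginal costs tends to one half.

**Example 8.** Let $s=1/2$ and $\kappa=2$, with items $(\eta,0)$, $(0,0.4)$ and $(0,0.1)$. In units of $\eta$,

$$v(\{1\})=2,\quad v(\{1,2\})=\tfrac{10}9,\quad v(\{1,3\})=\tfrac53,\quad v(N)=1,$$

and $v$ vanishes elsewhere. Then $SH=(79,-20,-5)/54$ and $L(SH)=29/54$, while $L(m)=L(\varphi^{hd})=1$. By (3), no assessment has loss below $1/2$.

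The marginal contributions of items 1 and 2 add up to $2/9$ in $\{1,2\}$ and to the larger amount $1/3$ in $N$. So the game is not average concave, and the core statement in Theorem 7 does not follow from the conditions cited in the Introduction.

**Example 9.** In the case study of Fiestras-Janeiro et al. (2024, Example 13), eight firms order one hundred items. Their monthly purchases total EUR 717,364, and $\kappa=5.59$. The largest buyer is firm 4, with EUR 109,747 and $s=0.153$. Thus every firm's problem is always exempt and has $\gamma<0.566$.

For each of the eight firms, the exact Shapley-proportional assessment has a loss less than 14% above the optimum and at least 43% below that of marginal costs. No Shapley value has to be computed to reach this conclusion.

## 5 Stability for items

Fiestras-Janeiro et al. (2024) proved that the Shapley-proportional rule is stable for firms. Theorem 7 suggests a finer property. Since the assessments are meant for pruning the catalogue, we require it after any discontinuation as well.

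**Stability for items:** The Shapley-proportional rule is stable for items in a problem if $SH(S,v)\in core(S,v)$ for every non-empty $S\subseteq N$.

If this holds for every firm of a group, then no collection of items, even one drawn from several firms, is charged more than it would cost to order on its own. Indeed, the part $T$ that belongs to one firm is charged at most $H(T)\tau(T)$. The factor $\tau(T)$ can only increase when the partners' items outside the collection are removed, and it remains to sum over the firms.

The next result shows that the threshold $1/2$ in Theorem 7 cannot be raised without losing the core property.

**Theorem 10.** *Fix $\kappa>0$ and shares $\eta,s$, either both in $(0,1)$ or both equal to one. The Shapley-proportional rule is stable for items in every problem with these data if and only if*

$$\eta\le1-\kappa^2\qquad\text{or}\qquad s\le\min\{1/2,\ 1-1/\kappa\}.$$

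*If both conditions fail and $\kappa\notin(1,2]$, there is a three-item problem with these data in which $SH(N,v)\notin core(N,v)$.*

**Proof.** If $\eta\le1-\kappa^2$, then (1) gives $v(S)=\kappa H(S)/\sqrt{H_0+H(S)}$ for all $S$. This is a concave function of $H(S)$. Hence $v$ and its subgames are concave games, and their Shapley values belong to their cores (Shapley, 1971).

Under the second condition the problem is always exempt. After any discontinuation it remains always exempt and the firm's share is smaller, so Theorem 7 applies to every subgame with at least two items. One-item subgames are trivial.

Suppose now that both conditions fail. We consider three situations.

*Case 1: $\kappa\le1$.* Choose $y\in(0,\eta)$ with $1-\eta+y<\kappa^2$, and take the items $(y,0)$, $(\eta-y,0)$ and $(0,s)$. All marginal contributions of item 3 are non-positive, and $v(\{1,3\})=y<v(\{1\})$. Thus $SH_3<0$. Since $v(\{1,2\})=\eta\kappa=v(N)$, the set $\{1,2\}$ is overcharged.

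*Case 2: $\kappa>2$.* Here $s>1/2$. Choose $b>1/2$ and $\varepsilon>0$ with $b+\varepsilon<\min\{s,1-1/\kappa\}$. Take the items $(\eta,s-b-\varepsilon)$, $(0,b)$ and $(0,\varepsilon)$. All sets containing item 1 are exempt, so $m_3=-\eta\varepsilon/(1-\varepsilon)$ and

$$SH_3=m_3\left(\frac13+\frac{1-\varepsilon}{6(1-b)(1-b-\varepsilon)}\right).$$

The bracket is at least $\frac13+\frac1{6(1-b)^2}>1$. Hence $SH_3<m_3$, and $\{1,2\}$ is again overcharged.

*Case 3: $1<\kappa\le2$.* Here $s>1-1/\kappa$. Let one item be $(0,1-1/\kappa)$. Discontinuing it divides the group's purchases by $\kappa$, so the remaining problem has parameter $\kappa'=1$ and positive shares. Split the remaining totals into three items as in Case 1. $\Box$

## 6 Concluding remarks and further research

In this paper we measured how much profit can be lost when item costs are used to discontinue items under exemptable ordering costs.

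First, we found the worst-case ratio to the best possible assessment: $n+O(1)$ for marginal costs, $\frac12\ln\min\{n,1/(1-s)\}+O(1)$ for the Shapley value, and $2$ for the hd-proportional rule. Second, for always exempt problems with $s\le1/2$, we showed that the Shapley value lies in the core, has a loss no greater than that of marginal costs, and becomes optimal as $s\to0$. Third, we characterised the aggregate data that guarantee stability for items.

Several questions remain. Our upper bounds hold for all margins and all restrictions on the assortment, but the lower bounds use unfavourable margins, which may be negative. The comparison could change if the margins were known in advance. We also do not know the best constant in the loss bound of Theorem 7. Finally, for $1<\kappa\le2$ we have not determined which aggregate data guarantee the core property for the initial assortment alone.

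## Appendix

We prove the upper bound in Theorem 5(c). The plan is to replace $v$ by a game of the form $A(S)/(b+C(S))$ with $A_i\le L^*C_i$, changing the norm of $SH-\varphi^{hd}$ by only $O(L^*)$.

For a game $z$ with $z(\emptyset)=0$, let

$$\mathrm{Pot}(z)=\int_0^1Ez(S_t)\,\frac{dt}t.$$

This is the potential of Hart and Mas-Colell (1989). It is linear and monotone in $z$. Given a vector $A\ge0$ and a function $f\ge0$ on non-empty sets, we write $Af$ for the game $S\mapsto A(S)f(S)$. Since $E[A(S_t)f(S_t)]=t\sum_iA_iEf(S_t\cup i)$, we have

$$\mathrm{Pot}(Af)=E\sum_iA_if(P_i).\tag{4}$$

**Lemma 11.** *(a) If $f$ is non-increasing, then $\|SH(Af)\|\le2\,\mathrm{Pot}(Af)$.*

*(b) If $f(S)\le\phi(H(S))$ for a non-increasing function $\phi\ge0$, then $\mathrm{Pot}(Hf)\le\int_0^\infty\phi$.*

**Proof.** (a) The arrival of $i$ increases $Af$ by at most $A_if(P_i)$. By (4), the positive coordinates of $SH(Af)$ add up to at most $\mathrm{Pot}(Af)$. The sum of all coordinates is non-negative, so the negative ones contribute no more to the norm.

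(b) For each order of arrival, $\sum_iH_i\phi(H(P_i))$ is a lower Riemann sum of $\phi$. $\Box$

Since $SH=\varphi^{hd}+SH(w)$, inequality (2) gives

$$L(SH)\le W+\|SH(w)\|.\tag{5}$$

From $Ew(S_t)\le W\min\{1,nt\}$ we get $\mathrm{Pot}(w)\le W(1+\ln n)$. Lemma 11(a) then yields the bound $L(SH)\le(6+4\ln n)L^*$ mentioned in Section 3.

The next lemma is the source of the constant $1/2$. It uses the classical representation of proportional choice by a random ranking (Block and Marschak, 1960). The resulting games are nearest-neighbour games, whose Shapley values were computed by Jia et al. (2019).

**Lemma 12.** *Let $u(S)=A(S)/(b+C(S))$, where $b>0$ and $0\le A_i\le\lambda C_i$. Then*

$$\|SH(u)\|\le\lambda\left(\tfrac12\ln\big(1+\min\{n,C(N)/b\}\big)+2\right).$$

**Proof.** Put $r_i=A_i/C_i\in[0,\lambda]$. Take independent exponential clocks, one of rate $C_i$ for each item and an extra one of rate $b$. Let $z(S)=r_i$ if $i$ rings first among $S$ and the extra clock, and $z(S)=0$ if the extra clock rings first. Then $u=Ez$, so $\|SH(u)\|\le E\|SH(z)\|$.

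Fix the clocks, and label $1,\dots,\nu$, in order, the items that ring before the extra one. If $\nu=0$, then $z=0$. Otherwise $z=\sum_{j\le\nu}r_jz_j$, where $z_j(S)$ is the indicator of $S\cap\{1,\dots,j\}=\{j\}$. The Shapley value of $z_j$ is $1/j$ for item $j$, $-1/(j(j-1))$ for each $i<j$, and zero for the others.

Choose signs $\sigma_i=\pm1$ with $\|SH(z)\|=\sum_i\sigma_iSH_i(z)$. Let $\bar\sigma_j$ be the mean of $\sigma_1,\dots,\sigma_j$, with $\bar\sigma_0=0$. Then

$$\|SH(z)\|=\sum_{j\le\nu}r_j\delta_j,\qquad\text{where }\delta_j=\frac{\sigma_j-\bar\sigma_{j-1}}j=\bar\sigma_j-\bar\sigma_{j-1}.$$

Observe that

$$|\delta_j|=\frac{1-\sigma_j\bar\sigma_{j-1}}j\qquad\text{and}\qquad\bar\sigma_j^2-\bar\sigma_{j-1}^2\le\frac{2\sigma_j\bar\sigma_{j-1}}j+\delta_j^2.$$

Since $\sum_j\delta_j^2\le1+\sum_{j\ge2}4/j^2<4$, summing the inequality gives $\sum_j\sigma_j\bar\sigma_{j-1}/j\ge-2$. Thus $\sum_j|\delta_j|\le\ln\nu+3$, and

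$$\|SH(z)\|\le\lambda\sum_j\delta_j^+=\frac\lambda2\Big(\sum_j|\delta_j|+\bar\sigma_\nu\Big)\le\lambda\left(\tfrac12\ln(1+\nu)+2\right).$$

Finally, $E\nu=\sum_iC_i/(b+C_i)\le\min\{n,C(N)/b\}$, and Jensen's inequality concludes the proof. $\Box$

**Lemma 13.** *Let $N'\subseteq N$, and let $V\ge L^*$ satisfy $v(S)\le V$ for all $S\subseteq N'$. Then*

$$\|SH(N',v)\|\le\tfrac12L^*\ln K+21V.$$

**Proof.** All games in this proof are restricted to $N'$. We use the identity $\int_0^\infty\min\{\alpha,\alpha'/h^2\}\,dh=2\sqrt{\alpha\alpha'}$.

*Step 1: removing the minimum in (1).* Put $q(h)=\kappa/\sqrt{H_0+h}$. The function $hq(h)$ increases from $0$ to $\infty$. Define $h^*$ by $h^*q(h^*)=V$, and let $\ell=q(h^*)$.

If $H(S)>h^*$, then $S$ is exempt because $v(S)\le V$. If $H(S)\le h^*$, then $q(H(S))\ge\ell$. In both cases, with $y=\ell(C_0+C(S))$,

$$\bar\tau(S):=\min\{\tau(S),\ell\}=\ell\min\{1,1/y\}\le\min\{\ell,V/H(S)\}.$$

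Let $b=C_0+1/\ell$ and $\tau'(S)=1/(b+C(S))=\ell/(1+y)$, so that $\tau'\le\bar\tau$. Checking $y\le1$ and $y\ge1$ separately, we find $\tau=\tau'+f_1+f_2-f_3$, where

$$f_1=(\tau-\ell)^+,\qquad f_2=\ell\min\left\{\frac12,\frac1{y(1+y)}\right\},\qquad f_3=\ell\left(\frac12-\frac y{1+y}\right)^+.$$

These three functions are non-negative and non-increasing in $S$. By Lemma 11(b),

$$\mathrm{Pot}(Hf_1)\le\int_0^{h^*}(q-\ell)=\frac{2\kappa h^*}{\sqrt{H_0+h^*}+\sqrt{H_0}}-V\le V.$$

Also $f_3\le f_2\le\bar\tau^2/\ell\le\min\{\ell,V^2/(\ell H(S)^2)\}$, so $Hf_2$ and $Hf_3$ each have potential at most $2V$. Lemma 11(a) gives

$$\|SH(v-H\tau')\|\le10V.$$

*Step 2: truncating the holding costs.* Take $x$ with $L(x)=L^*$, and put $\xi_i=|x_i|$. Since $e_x(\emptyset)=0$, we have $v(S)\le L^*+\xi(S)$. Since $x(S)=v(S)-e_x(S)$, we also have $\xi(N')\le V+L^*\le2V$.

Let $A_i=\min\{H_i,L^*C_i\}$ and $A'_i=H_i-A_i$. Given $S$, put $Y=\{i\in S:A'_i>0\}$. From $H(Y)\tau'(Y)\le v(Y)\le L^*+\xi(S)$ we obtain

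$$A'(S)=H(Y)-L^*C(Y)\le L^*b+\xi(S)(b+C(S)).$$

As $A'(S)\le H(S)$ as well,

$$A'(S)\tau'(S)\le\min\{H(S),L^*b\}\,\tau'(S)+\xi(S).$$

The first term on the right is $H(S)f(S)$ with $f(S)\le\min\{1/b,\ L^*bV/H(S)^2\}$. By Lemma 11(b), its potential is at most $2\sqrt{L^*V}\le2V$. The second term has potential $\xi(N')\le2V$. Lemma 11(a) gives $\|SH(A'\tau')\|\le8V$.

*Step 3: the main term.* Since $b>1-s$, we have $1+\min\{|N'|,C(N')/b\}\le2K$. Lemma 12 with $\lambda=L^*$ gives $\|SH(A\tau')\|\le\frac12L^*\ln K+3V$. Adding the three bounds proves the lemma. $\Box$

Lemma 13 is not enough by itself, because $v(N)$ may be much larger than $L^*$. The last lemma deals with this.

**Lemma 14.** $\sum_iH_i\min\{\theta(\{i\}),\tau_N\}\le64W$.

**Proof.** Write $\theta(S)=\min\{F_1(C(N\setminus S)),F_2(H(N\setminus S))\}$, where

$$F_1(z)=\frac1{1-z}-\tau_N,\qquad F_2(z)=\frac\kappa{\sqrt{1-z}}-\tau_N.$$

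Put $\kappa_1=1$ and $\kappa_2=\kappa$, both at least $\tau_N$. For $k=1,2$ we have $F_k(0)\ge0$ and $F_k(z/2)\ge F_k(0)+\kappa_kz/4$. If $z\le1/2$, then also $F_k(z)\le F_k(0)+2\kappa_kz$. Treating $z\le1/2$ and $z>1/2$ separately,

$$F_k(z/2)\ge\tfrac18\min\{F_k(z),\tau_N\}\qquad\text{for }0\le z<1.$$

Fix $i$. The set $R=(N\setminus i)\setminus S_{1/2}$ is a uniformly random subset of $N\setminus i$. By complementation, each of the events $C(R)\ge C(N\setminus i)/2$ and $H(R)\ge H(N\setminus i)/2$ has probability at least $1/2$. Increasing events are non-negatively correlated under a product measure (Harris, 1960), so both occur with probability at least $1/4$. Consequently

$$E\theta(S_{1/2}\cup i)\ge\tfrac1{32}\min\{\theta(\{i\}),\tau_N\}.$$

The lemma follows from $W\ge Ew(S_{1/2})=\frac12\sum_iH_iE\theta(S_{1/2}\cup i)$. $\Box$

**Proof of the upper bound in Theorem 5(c).** Define $\tau(\emptyset)$ by (1), with value $\infty$ for a firm that orders alone. We consider two situations.

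*Case 1: $\tau(\emptyset)\le4\tau_N$.* Then $\theta(\{i\})\le3\tau_N$ for all $i$. By (4) and Lemma 14, $\mathrm{Pot}(w)\le\sum_iH_i\theta(\{i\})\le192W$. Hence $\|SH(w)\|\le384W$.

*Case 2: $\tau(\emptyset)>4\tau_N$.* Let $G=\{i:\tau(\{i\})<2\tau_N\}$ and $N'=N\setminus G$. Comparing $\tau(\{i\})$ with $\tau(\emptyset)$ in (1), each $i\in G$ satisfies

$$C_i>\frac1{4\tau_N}\ge\frac14\qquad\text{or}\qquad H_i>\frac{3\kappa^2}{16\tau_N^2}\ge\frac3{16}.$$

Thus $|G|\le3+5=8$. Lemma 14 gives $\tau_NH(N')\le64W$, so Lemma 13 applies with $V=65W$.

Let $w'(S)=w(S\setminus G)$. The items of $G$ are null players of $w'$, and $w=v-\tau_NH$. Therefore

$$\|SH(w')\|\le\tfrac12L^*\ln K+21\cdot65W+64W.$$

It remains to compare $w$ with $w'$ when $G\ne\emptyset$. The paths $w(S_t)$ and $w'(S_t)$ agree before the first arrival time $t_G$ of an item of $G$. Hence $\|SH(w)-SH(w')\|$ is at most the expected sum of the absolute jumps of both paths from $t_G$ onwards. Each path stays in $[0,W]$, so its absolute jumps add up to at most $W$ plus twice its upward jumps.

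Items of $G$ cause upward jumps totalling at most $8W$ in the first path and none in the second. An item $i\in N'$ causes an upward jump of at most $H_i\theta(P_i\setminus G)$ in either path. Since $t_G$ is independent of the arrival times in $N'$ and $\Pr(t_G<t)\le8t$,

$$E\sum_{i\in N':\,t_i>t_G}H_i\theta(P_i\setminus G)=\int_0^1\Pr(t_G<t)\,Ew'(S_t)\,\frac{dt}t\le8W.$$

It follows that $\|SH(w)-SH(w')\|\le33W+17W=50W$.

In both cases $\|SH(w)\|\le\frac12L^*\ln K+1479W$. By (5) and $W\le2L^*$, we conclude that

$$L(SH)\le\left(\tfrac12\ln K+2960\right)L^*.\qquad\Box$$
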